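# Best Response Dynamics in Quantum Common-Interest Games: Nearly Tight Rates for Two Players and Undecidability for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Best response dynamics are the simplest way for players with a shared objective to search for an equilibrium. Lin, Piliouras, Sim and Varvitsiotis proved that in two-player quantum common-interest games they reach an $\epsilon$-Nash equilibrium in $O(1/\epsilon)$ moves. We study how far this guarantee can be improved, for normalized payoffs, pure best responses and worst-case initializations. With two $n$-level registers, the worst-case number of moves is $\Theta(\epsilon^{-1/2})$ for every fixed $n\ge2$. In general it is $\min\{\epsilon^{-1},2^{\Theta(n)}\epsilon^{-1/2}\}$, up to a factor polylogarithmic in $1/\epsilon$. With three players the guarantee disappears. We construct a fixed game in which it is undecidable, given the initial profile, whether cyclic best responses ever reach a $1/5$-Nash equilibrium. We also give a single three-qubit game in which every predetermined update order has an initialization that keeps the players far from equilibrium forever.

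## 1 Introduction

A basic question in the theory of learning in games is how long players need to reach an equilibrium by improving their own payoffs. In finite common-interest games, improving best responses must terminate because there are finitely many pure profiles [2]. Quantum players have a continuum of pure strategies, so their behavior requires a different analysis.

Lin, Piliouras, Sim and Varvitsiotis [1] introduced *quantum common-interest games* (CIGs). Each player prepares a state $\rho_i$, and everyone receives $\mathrm{Tr}(R\bigotimes_i\rho_i)$ for a Hermitian *game operator* $R$. A best response is a top eigenvector of the operator obtained by contracting $R$ with the other players' states. The resulting dynamics are therefore also the standard see-saw heuristic for the Best Separable State problem.

Theorem 4.1 of [1] shows that two alternating players reach an $\epsilon$-Nash equilibrium in $O(1/\epsilon)$ moves. Its authors note that the proof does not readily extend to more players. This leaves two questions: whether the rate is optimal for registers of a given size, and whether any guarantee survives a third player.

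**Contributions.** Section 2 reviews related work and fixes notation. In Section 3 we study the worst-case number $T(n,\epsilon)$ of moves for two $n$-level registers, with $0\preceq R\preceq I$ and pure best responses. For absolute constants $c,C>0$, all $n\ge2$ and all $\epsilon$ below an absolute constant, we prove
$$
c\min\left\{\frac{1}{\epsilon\log^6(1/\epsilon)},\ \frac{2^n}{n^2\sqrt\epsilon}\right\}\ \le\ T(n,\epsilon)\ \le\ \min\left\{1+\frac1\epsilon,\ \frac{C^n}{\sqrt\epsilon}\right\}.\tag{1}
$$
Only the term $1+1/\epsilon$ comes from [1]. The rate in [1] thus improves quadratically in every fixed dimension. It becomes tight, up to logarithms, once each player holds about $\log_2\log_2(1/\epsilon)$ qubits.

In Section 4 we turn to three players. We show that cyclic best responses in one fixed game can simulate a universal computer, so the time to reach an approximate equilibrium has no computable bound. We then show that three qubits already suffice for permanent failure. One game defeats every predetermined order from a suitable initialization, and another defeats the cyclic order from an open set of initializations. All best responses along these failing trajectories are unique.

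## 2 Background and Related Work

### 2.1 Best responses and coordinate methods

Best response dynamics in a CIG are exact block coordinate ascent. Limit points of two-block methods are stationary under mild assumptions [3]. Powell [4] gave three-variable examples in which coordinate descent instead approaches six edges of a cube (see also [5]). Our three-player constructions borrow this hexagonal pattern. Powell's objectives are defined piecewise, whereas a quantum utility must be linear in each player's density matrix.

Positive results for more blocks require extra structure, such as strong convexity in each block [6]. For a real rank-one $R$ and real states, the dynamics are the higher-order power method, which converges [7].

Our upper bound adapts Yomdin's idea of measuring near-critical values [8], together with the valley-curve method of D'Acunto and Kurdyka [9]. Related length estimates give rates for gradient descent on definable functions [10]. Our lower bound uses repeated squaring to create an exponentially long valley, as in Nesterov's Chebyshev–Rosenbrock function [11].

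### 2.2 Lower bounds for learning in games

Recent lower bounds concern regularized learning in classical potential games [12] and optimistic methods in quantum zero-sum games [13]. Simulation of computers by piecewise linear maps is classical [14], and replicator dynamics in general matrix games are Turing complete [15]. The simulation here takes place while a common utility strictly increases. We know of no earlier dimension-dependent bounds, or undecidability results, for best responses in quantum CIGs.

### 2.3 Quantum preliminaries

We identify pure states with unit vectors. At a profile $p$ with utility $u(p)$, let $H_i$ be the operator for which a deviation of player $i$ to $x$ earns $\langle x,H_ix\rangle$. Define
$$
\operatorname{gap}(p)=\max_i\lambda_{\max}(H_i)-u(p).
$$
The profile is an *$\epsilon$-Nash equilibrium* if $\operatorname{gap}(p)<\epsilon$. For two players, the exploitability of [1] lies between $\operatorname{gap}/2$ and $\operatorname{gap}$.

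A *move* replaces one player's state by a top eigenvector of $H_i$. Replacing $R$ by $aR+bI$ with $a>0$ preserves all trajectories and multiplies gaps by $a$.

**Lemma 2.1.** *Let $H$ be Hermitian with spectrum in an interval of length $w$, and let $x$ be a unit vector. Put $u=\langle x,Hx\rangle$ and $g=\lambda_{\max}(H)-u$. Then $\|(H-u)x\|^2\le wg$. If the top eigenvector $x'$ is separated from the rest of the spectrum by $\Delta$, then $g\ge\Delta(1-|\langle x,x'\rangle|^2)$.*

*Proof.* The mean minimizes the mean square deviation, so $\|(H-u)x\|^2\le\|(\lambda_{\max}-H)x\|^2\le wg$. The second claim follows by expanding $x$ in an eigenbasis. ∎

We also use Milnor's theorem [16]: a real algebraic subset of $\mathbb R^k$ defined by polynomials of degree at most $r$ has at most $r(2r-1)^{k-1}$ connected components.

## 3 Two-Player Games

Let $T(n,\epsilon)$ be the largest number of alternating moves needed to reach an $\epsilon$-Nash equilibrium. The maximum is over all $0\preceq R\preceq I$ on $\mathbb C^n\otimes\mathbb C^n$, all pure initial profiles and all choices of top eigenvectors. A mixed initialization costs at most two further moves. Padding $R$ with zeros shows that $T$ is nondecreasing in $n$.

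### 3.1 A faster rate in bounded dimension

The argument of [1] allows the utility to increase by about $\epsilon$ at every move. We show that in low dimension such slow progress is possible only on a small set of utility levels.

Regard pure profiles $p=(x,y)$ as points of the product $M\subset\mathbb R^d$ of two unit spheres, where $d=4n$. Define
$$
G(p)=\|H_1x\|^2+\|H_2y\|^2-2u(p)^2 .
$$
This is a polynomial of degree at most $8$. On $M$ it equals $\|(H_1-u)x\|^2+\|(H_2-u)y\|^2$, so the gradient of $u|_M$ has norm $2\sqrt G$. Put $B=15^{d+3}$.

**Lemma 3.1.** *For $\gamma>0$, the set $V_\gamma=\{u(p):p\in M,\ G(p)\le\gamma\}$ is a union of at most $B$ intervals, of total length at most $6dB\sqrt\gamma$.*

*Proof.* The set $\{p\in M:G\le\gamma\}$ is a projection of the algebraic set $\{(p,w):p\in M,\ G+w^2=\gamma\}$. Milnor's theorem therefore bounds the number of intervals by $B$.

To bound their length, we find a short curve that meets almost every level in $V_\gamma$ at a point with small gradient. Consider the polynomial map
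$$
\Psi:M\times\mathbb R^3\to\mathbb R^d,\qquad \Psi(p,\lambda,\mu,\nu)=\nabla G(p)-\lambda\nabla u(p)-(\mu x,\nu y).
$$
Its domain has dimension $d+1$. By Sard's theorem it has a regular value $a$ with $\|a\|\le\gamma/3$, and $Z=\Psi^{-1}(a)$ is a one-dimensional manifold.

Fix a coordinate $p_i$. For almost every $s\in[-1,1]$, the slice $Z\cap\{p_i=s\}$ is discrete, so it has at most $B$ points by Milnor's theorem. The area formula gives $\int_Z|dp_i|\le2B$. Summing over coordinates,
$$
\int_Z\|dp\|\le 2dB .
$$

Now let $v\in V_\gamma$ be a regular value of $u|_M$. Minimize $G(p)-\langle a,p\rangle$ over the compact manifold $M\cap\{u=v\}$. The minimizer, together with its Lagrange multipliers, is a point of $Z$. It satisfies $G\le\gamma+2\sqrt2\|a\|\le2\gamma$.

Hence $u$ maps $Z\cap\{G\le2\gamma\}$ onto a set containing almost all of $V_\gamma$. On this part of $Z$ we have $|du|\le2\sqrt{2\gamma}\,\|dp\|$. The length of $V_\gamma$ is therefore at most $4\sqrt2\,dB\sqrt\gamma$. ∎

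**Theorem 3.2.** *There is an absolute constant $C$ with the following property. If $0\preceq R\preceq I$ and $0<\epsilon\le1$, then at most $C^n/\sqrt\epsilon$ profiles of any alternating trajectory of pure states fail to be $\epsilon$-Nash equilibria.*

*Proof.* Let $p_t$ be the profile after $t\ge1$ moves, and put $g_t=u(p_{t+1})-u(p_t)$. The last mover is already playing a top eigenvector. Hence $\operatorname{gap}(p_t)=g_t$, and Lemma 2.1 gives $G(p_t)\le g_t$.

Fix $\gamma\le1$ and consider the times with $\gamma/2<g_t\le\gamma$. Their utilities lie in $V_\gamma$ and differ pairwise by more than $\gamma/2$. By Lemma 3.1, the number of these times is at most
$$
B+12dB/\sqrt\gamma\le13dB/\sqrt\gamma .
$$
Summing over $\gamma=1,\frac12,\frac14,\dots$ with $\gamma\ge\epsilon$ gives at most $46dB/\sqrt\epsilon$ times with $g_t\ge\epsilon$. Since $dB=2^{O(n)}$, the claim follows. ∎

If players may break ties with mixed states, purify those states and apply the theorem to $R\otimes I$. This gives the bound $C^{n^2}/\sqrt\epsilon$.

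### 3.2 An exponentially long valley

A classical staircase game with $\Theta(1/\epsilon)$ actions makes best responses take $\Omega(1/\epsilon)$ moves. The next construction achieves nearly the same delay in logarithmic dimension. It couples the phases of the amplitudes like a train of gears, each turning twice as fast as the previous one. The players are rewarded for turning the first gear, which forces the last one to turn exponentially many times.

**Theorem 3.3.** *Let $n\ge2$ and $n^42^n\sqrt\epsilon\le10^{-5}$. Then*
$$
T(n,\epsilon)\ge\frac{2^n}{10^4\,n^2\sqrt\epsilon}.
$$
*The bound is witnessed by a game in which all best responses are unique.*

*Proof.* Index coordinates by $0,\dots,m$, where $m=n-1$. Put $L=2^{m-1}$ and $\tau=25nL\sqrt\epsilon$. The hypothesis gives $\tau\le1/(3600n^3)$. Define
$$
\begin{aligned}
E(x,y)&=\sum_{k=1}^{m}|x_k\bar y_k-x_0\bar y_0|^2+\sum_{k=1}^{m-1}|x_{k+1}y_0-x_ky_k|^2,\\
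u(x,y)&=|\langle x,y\rangle|^2-\frac{E(x,y)}{32n}+\tau\operatorname{Im}(x_1\bar x_0).
\end{aligned}
$$
The overlap $|\langle x,y\rangle|^2$ is the expectation of the swap operator. The summands of $E$ are expectations of Hermitian operators of norm $1$ in the first sum and $2$ in the second. Thus $u$ has a game operator $R$ within $3/32+\tau/2\le1/8$ of the swap.

It follows that each $H_i$ is within $1/8$ of a rank-one projector. Its top eigenvalue is separated by at least $3/4$, and its spectrum lies in an interval of length at most $2$. We analyze $R$, and normalize it to $(R+2I)/4$ at the end.

Start from $x=y=n^{-1/2}(1,\dots,1)$, where $u=1$. Since the utility never decreases, every profile of the trajectory satisfies
$$
1-|\langle x,y\rangle|^2\le\tau/2,\qquad E\le16n\tau ,
$$
and the gains of all moves sum to at most $\tau/2$.

**Step 1: the trajectory stays in the valley.** Choose the global phase of $y$ so that $\|x-y\|\le\sqrt\tau$. Replacing $y$ by $x$ inside each modulus in $E$ gives
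$$
\big||x_k|^2-|x_0|^2\big|,\ \ |x_{k+1}x_0-x_k^2|\ \le\ 4\sqrt{n\tau}+2\sqrt\tau\ \le\ \frac1{10n}
$$
for the indices in the respective sums. Since $\|x\|=1$, we obtain
$$
|x_k|^2\ge\frac4{5n}\quad(0\le k\le m),\qquad \left|\frac{x_{k+1}x_0}{x_k^2}-1\right|\le\frac18\quad(1\le k<m).\tag{2}
$$

**Step 2: the first phase turns slowly.** Suppose player 1 moves from $x$ to $x'$ and gains $g$. By Lemma 2.1, we may choose the global phase so that $\|x'-x\|^2\le8g/3$. By (2), $|x_k'/x_k-1|\le2\sqrt{ng}$ for every $k$. Each argument $\arg(x_k/x_0)$ therefore changes by at most $7\sqrt{ng}$, which is less than $1/10$.

Accumulate these changes to obtain real numbers $\Theta_k$, initially zero, with $\Theta_k\equiv\arg(x_k/x_0)\pmod{2\pi}$. By (2), the number $\Theta_{k+1}-2\Theta_k$ is always within $1/4$ of a multiple of $2\pi$. It starts at zero and changes by less than $3/10$ per move, so it remains in $[-1/4,1/4]$. Consequently,
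$$
|\Theta_1|\le|\Theta_m|/L+1/4 .
$$
After $t$ moves, the Cauchy–Schwarz inequality gives $|\Theta_m|\le7\sqrt{nt\tau/2}\le5\sqrt{nt\tau}$. Hence, for all
$$
t\le t_*:=\frac{L^2}{100n\tau},
$$
we have $|\Theta_1|\le3/4$. By (2), this implies $\operatorname{Re}(x_1\bar x_0)\ge1/(2n)$.

**Step 3: there is no approximate equilibrium up to time $t_*$.** Let $\Lambda=\operatorname{diag}(0,1,2,4,\dots,L)$. Applying $e^{is\Lambda}$ to both players preserves the overlap and $E$. Thus, for $t\le t_*$,
$$
\frac{d}{ds}\Big|_{s=0}u(e^{is\Lambda}x,e^{is\Lambda}y)=\tau\operatorname{Re}(x_1\bar x_0)\ge\frac\tau{2n}.
$$
The same derivative equals
$$
2\operatorname{Re}\langle i\Lambda x,(H_1-u)x\rangle+2\operatorname{Re}\langle i\Lambda y,(H_2-u)y\rangle ,
$$
which is at most $4L\sqrt{2\operatorname{gap}}$ by Lemma 2.1. So $\operatorname{gap}\ge\tau^2/(128n^2L^2)$.

In the normalized game the gap is at least $\tau^2/(512n^2L^2)>\epsilon$. Finally, $t_*=2^n/(10^4n^2\sqrt\epsilon)$. ∎

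**Corollary 3.4.** *The bounds (1) hold. In particular, $T(n,\epsilon)=\Theta(\epsilon^{-1/2})$ as $\epsilon\to0$ for each fixed $n\ge2$. Also, $T(n,\epsilon)=\Omega\big(\epsilon^{-1}/\log^6(1/\epsilon)\big)$ whenever $n\ge\frac12\log_2(1/\epsilon)$.*

*Proof.* The upper bounds are [1, Theorem 4.1] and Theorem 3.2. Let $n_\epsilon$ be the largest dimension satisfying the hypothesis of Theorem 3.3. For $n\le n_\epsilon$, apply that theorem directly.

We have $n_\epsilon\le\frac12\log_2(1/\epsilon)$, and maximality gives $2^{n_\epsilon}=\Omega(n_\epsilon^{-4}\epsilon^{-1/2})$. Hence $T(n_\epsilon,\epsilon)=\Omega(n_\epsilon^{-6}\epsilon^{-1})$. Monotonicity in $n$ covers all $n\ge n_\epsilon$. ∎

Logarithmic dimension is also necessary for this delay. If $n=o(\log(1/\epsilon))$, then Theorem 3.2 gives $T(n,\epsilon)\le\epsilon^{-1/2-o(1)}$.

## 4 Three-Player Games

With three players, a large available gain need not belong to the next mover. Consider the classical game that pays $1$ when three bits agree and $0$ otherwise. At a non-unanimous profile, call the player in the minority the *dissenter*. The dissenter can gain $1$, while the other two players are indifferent.

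If an indifferent player switches, the role of dissenter passes to someone else. Our constructions use quantum degrees of freedom to make such switches strictly optimal, so that the dissenter never gets to move.

### 4.1 Reaching an equilibrium is undecidable

A *two-counter machine* has a finite set $Q$ of states and two nonnegative integer counters. Each non-halting state has one of two instructions:

- increment a specified counter and go to a specified state; or
- test a specified counter, going to one state if it is zero, and otherwise decrementing it and going to another.

We may assume that the two destinations of a test are distinct and that the initial state is not halting. There is a fixed machine for which halting from counters $(c,0)$ is undecidable as a function of $c$ [17].

**Theorem 4.1.** *There are a three-player quantum CIG with a rational game operator $0\preceq R\preceq I$, and a computable sequence of rational pure profiles $p(c)$, with the following property. Under the cyclic order $1,2,3,1,2,3,\dots$ started at $p(c)$, one of two cases occurs:*

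1. *The dynamics reach utility $1$, and hence an exact Nash equilibrium, in finitely many moves.*
2. *Every best response is unique, and every profile has utility below $4/5$ and gap above $1/5$.*

*No algorithm decides, given $c$, which case occurs.*

*Proof.* **The game.** Fix the machine above. Each register is $\mathbb C^2\otimes\mathbb C^Q\otimes\mathbb C^4$. It holds a bit, a machine state $q$, and a data vector $v=(v_*,\xi)$ with $\xi=(\xi_0,\xi_1,\xi_2)$. The game operator will be block diagonal in the bits and machine states.

For each transition $e=(q,q')$ of the machine, let $M_e$ be the linear map on $\xi$ that adds $\xi_0$ to $\xi_l$, subtracts $\xi_0$ from $\xi_l$, or does nothing. These three cases correspond to incrementing counter $l$, decrementing it, and taking a zero branch. Put $A_e=1\oplus\frac14M_e$. This matrix is invertible, and $\|M_e\|\le2$. Define the quadratic form
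$$
\phi_e(v)=-\|\xi\|^2+\begin{cases}\frac14\big(|\xi_0|^2-2|\xi_l|^2\big)&\text{if $e$ is the zero branch of a test of counter $l$,}\\0&\text{otherwise.}\end{cases}
$$

Player indices are taken modulo $3$. The payoff is $1$ if the three bits agree or if the dissenter holds a halting state. Otherwise, let $j$ be the dissenter and let $k=j+1$. If $e=(q_j,q_k)$ is a transition, the payoff is
$$
\phi_e(v_j)-\Big(\|v_k\|^2\|A_ev_j\|^2-|\langle v_k,A_ev_j\rangle|^2\Big).\tag{3}
$$
In all remaining cases the payoff is $-1$.

The bracket in (3) is the expectation of $I-\mathrm{Swap}$ in $v_k\otimes A_ev_j$. It is nonnegative and vanishes exactly when $v_k$ is parallel to $A_ev_j$. These payoffs define a rational Hermitian operator $R_0$ with spectrum in $[-7/2,1]$. We analyze $R_0$ and take $R=(R_0+4I)/5$.

**The encoding.** Suppose the machine has state $q^t$ and counters $(c_1^t,c_2^t)$ after $t$ steps on input $c$. Encode this configuration by $q^t$ and the unit vector $v^t$ parallel to
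$$
\Big(1,\ \frac{4^{-t}}{1+c}\,(1,c_1^t,c_2^t)\Big).
$$
If $e_t$ is the transition taken next, then $v^{t+1}$ is parallel to $A_{e_t}v^t$.

The unnormalized $\xi$-part has norm at most $1$ initially, and its norm at least halves at each step. Let $w_t$ be the squared norm of the $\xi$-part of the unit vector $v^t$. It follows that $0<w_t\le1/2$ and $w_{t+1}\le w_t/2$.

At $v^t$, the form $|\xi_0|^2-2|\xi_l|^2$ is positive if $c_l^t=0$ and negative otherwise. Thus $e_t$ is the unique maximizer of $\phi_e(v^t)$ among the transitions leaving $q^t$, and
$$
-w_t\le\phi_{e_t}(v^t)\le-\tfrac34w_t .\tag{4}
$$

**The dynamics.** We maintain the following invariant before move $t\ge1$, whose mover is $k$:

- player $i=k+1$ is the dissenter and holds configuration $t-1$;
- player $j=k-1$ holds configuration $t$.

Choose $p(c)$ to satisfy this for $t=1$, giving player 1 the same pure state as player 3. Its density matrices are rational and computable from $c$.

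Under the invariant, the current payoff is $\phi_{e_{t-1}}(v^{t-1})<0$. The dissenter could obtain $1$ by flipping her bit, so the gap exceeds $1$.

The mover's operator is block diagonal, so it suffices to compare its blocks. If she keeps her bit, the payoff does not depend on the rest of her state, and by (4) it is at most $-\frac34w_{t-1}$. If she flips her bit, player $j$ becomes the dissenter.

Suppose $q^t$ is not halting. By (3) and (4), her unique best choice after flipping is configuration $t+1$. It earns at least
$$
-w_t\ge-\tfrac12w_{t-1}>-\tfrac34w_{t-1}.
$$
This is therefore her unique best response, and it restores the invariant. If $q^t$ is halting, flipping earns the maximum payoff $1$.

After normalization, case 1 occurs if the machine halts and case 2 occurs if it does not. ∎

In particular, no computable function of the length of the initial profile bounds the time to reach a $1/5$-Nash equilibrium, even among trajectories that do reach one. Such a bound would decide the halting problem.

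### 4.2 Three qubits and arbitrary update orders

The preceding game has large registers and is tailored to the cyclic order. Neither feature is needed for non-convergence. Let $\Pi=|000\rangle\langle000|+|111\rangle\langle111|$ be the operator of the classical agreement game.

Call a trajectory *$\delta$-trapped* if all its best responses are unique and all its profiles have utility below $\delta$ and gap above $1-\delta$. An *update order* is any infinite sequence of players, fixed in advance.

**Theorem 4.2.** *For every $\delta>0$ there are three-qubit game operators $R$ and $R'$, both within $\delta$ of $\Pi$ in operator norm, such that:*

1. *In the game $R$, every update order has a pure initial profile whose trajectory is $\delta$-trapped.*
2. *In the game $R'$, the cyclic order has a nonempty open set of initial profiles whose trajectories are $\delta$-trapped.*

Normalizing these operators to lie between $0$ and $I$ changes utilities and gaps by $O(\delta)$. The gaps are thus nearly as large as the payoff range permits.

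*Proof.* In this proof $(x_k,y_k,z_k)$ denotes the Bloch vector of player $k$, and $\{i,j,k\}=\{1,2,3\}$. Both operators have the form $\Pi+\beta W$, where
$$
W=KX_1X_2X_3-\sum_k\gamma_kX_k(I+Z_iZ_j)
$$
in terms of Pauli matrices, and $\beta>0$ satisfies $\beta\|W\|\le\delta$.

The diagonal of $W$ vanishes. Every profile sufficiently close to a non-unanimous computational basis state therefore has utility below $\delta$ and gap above $1-\delta$. It suffices to keep the trajectory near these six states, with unique best responses.

**One move.** Suppose players $i$ and $j$ have Bloch vectors
$$
\big(s,\,0,\,\sigma\sqrt{1-s^2}\big),\qquad\big(rs,\,0,\,-\sigma\sqrt{1-r^2s^2}\big),\tag{5}
$$
where $s>0$ is small, $\sigma=\pm1$ and $0<r<\gamma_i/\gamma_j$. The utility does not involve $y_k$. The coefficients of $x_k$ and $z_k$ in it are
$$
\begin{aligned}
\beta\big[Kx_ix_j-\gamma_k(1+z_iz_j)\big]&=\beta s^2P(s,r),\\
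\tfrac14(z_i+z_j)-\beta(\gamma_ix_iz_j+\gamma_jx_jz_i)&=\beta\sigma s\,S(s,r).
\end{aligned}
$$
Here $P$ and $S$ are analytic near $s=0$, do not depend on $\sigma$, and satisfy
$$
P(0,r)=Kr-\gamma_k(1+r^2)/2,\qquad S(0,r)=\gamma_i-\gamma_jr>0 .
$$
The unique best response of $k$ is the unit vector parallel to $(sP,0,\sigma S)$. Hence $k$ joins the hemisphere of $i$, and $j$ becomes the dissenter. Moreover $x_k=F(s,r)\,x_j$, where $F$ is analytic near $s=0$ and
$$
F(0,r)=\frac{2K-\gamma_k(r+1/r)}{2(\gamma_i-\gamma_jr)}.\tag{6}
$$
In both parts, we initialize the first mover at the pole on the side of $j$.

**Part 1.** Take $\gamma_1=\gamma_2=\gamma_3=1$ and $K=3/2$. Then $F(0,2/5)=1/12$ and $F(0,5/6)=29/10$. Let $J=[2/5,5/6]$. Choose $\eta>0$ so small that the calculation above applies for $r\in J$ and $s\le5\eta/2$, with
$$
F(s,2/5)<2/5,\qquad F(s,5/6)>5/2 .\tag{7}
$$

A player who moves twice in a row changes nothing the second time. We may therefore delete repetitions from the order, extending it arbitrarily if it becomes finite. Before each move, let $k$ be the mover, $i$ the next mover, and $j$ the remaining player. Call the position *admissible* if (5) holds with $r\in J$ and $0<rs\le\eta$. This implies $s\le5\eta/2$.

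After $k$ moves, it is the turn of $i$. The new parameters are
$$
(s',r')=\begin{cases}(rs,\ F)&\text{if $j$ moves after $i$,}\\(Frs,\ 1/F)&\text{if $k$ moves after $i$.}\end{cases}
$$
The new position is admissible if $F\in J$ in the first case, or if $F\in[6/5,5/2]$ in the second. In either case $r's'\le rs$.

Begin with the arc of positions $s=\eta$, $r\in J$. Suppose a compact subarc produces admissible positions up to the current move, and the current value of $r$ equals $2/5$ at one end and $5/6$ at the other. By (7), $F$ crosses both target intervals along this subarc. Some smaller compact subarc is therefore mapped into the required target interval, with its ends mapped to the two endpoints. It has the same property one move later.

These nested subarcs have a common point, whose trajectory is admissible forever. All its profiles are non-unanimous and have $|x_k|\le5\eta/2$ for every player. It is therefore $\delta$-trapped when $\eta$ is small.

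**Part 2.** Take $(\gamma_1,\gamma_2,\gamma_3)=(700,510,315)$ and $K=764$. In the cyclic order we have $i=k+1$ and $j=k-1$, and the move of $k$ sends $(s,r)$ to $(rs,F_k(s,r))$. Write $f_k=F_k(0,\cdot)$. Formula (6) gives
$$
f_1\!\left(\tfrac54\right)=\frac{93}{232.5}=\frac25,\qquad f_2\!\left(\tfrac25\right)=\frac{49}{70}=\frac7{10},\qquad f_3\!\left(\tfrac7{10}\right)=\frac{857.5}{686}=\frac54 ,
$$
and all three denominators are positive. Also $f_1'(5/4)=0$, because
$$
-700\left(1-\tfrac{16}{25}\right)+630\cdot\tfrac25=0 .
$$

The map describing one round is thus analytic near its fixed point $(0,5/4)$. Its Jacobian there is triangular, with eigenvalues $\frac54\cdot\frac25\cdot\frac7{10}=\frac7{20}$ and $0$. The fixed point consequently has arbitrarily small forward-invariant open neighborhoods. The condition $s>0$ is preserved, so every position with $s>0$ in a sufficiently small such neighborhood yields a $\delta$-trapped trajectory.

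Finally, perturb one of these initial profiles slightly, allowing mixed states and nonzero $y_k$. The first three best responses remain unique and vary continuously. They are pure and have $y_k=0$. After one round the position is therefore again of the form (5), with $s>0$, in the same neighborhood. ∎

**The role of the order.** Part 1 covers cyclic orders, back-and-forth sweeps and aperiodic orders alike. Randomizing the order independently of the initialization removes the obstruction, by a standard argument. If $0\preceq R\preceq I$ and each mover is drawn uniformly from $N$ players, then every profile with gap at least $\epsilon$ yields an expected gain of at least $\epsilon/N$. An $\epsilon$-Nash equilibrium is thus reached within $N/\epsilon$ moves in expectation. Always choosing the player with the largest gain, as in maximum block improvement [18], needs at most $1/\epsilon$ moves.

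## 5 Conclusion

For two players, the worst-case rate of pure best response dynamics changes from $\epsilon^{-1/2}$ to nearly $\epsilon^{-1}$ as the register dimension grows to order $\log(1/\epsilon)$. For three players, no predetermined order guarantees an approximate equilibrium from every initialization, even on qubits. Under the cyclic order, whether one is reached is undecidable in a fixed larger game.

Our two-player bounds leave open the base of the exponential in $n$ and the logarithmic factors in (1), and the games in Theorem 3.3 depend on $\epsilon$. Our three-player examples are specially constructed, and we make no claim that they persist under perturbations of the game operator. It would be interesting to find the smallest registers for which Theorem 4.1 holds, and in particular to know whether three qubits suffice.
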